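# THE WORST SCRAMBLING OF A DIGITAL NET FOR INTEGRALS OF SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A randomly scrambled $(t,m,s)$-net integrates smooth functions with root mean square error $O(n^{-3/2}(\log n)^{(s-1)/2})$. The standard bound that covers every outcome of the scrambling, and also the unscrambled net, is $O(n^{-1}(\log n)^{s-1})$.

This paper finds the true rate for the worst outcome when the net is digital. Fix the base, $t$ and $s\ge2$, and let the integrand have Hölder continuous mixed partial derivatives. Unless the integrand is additive, the largest error over all scramblings of any digital net has exact order $n^{-1}\log n$, whatever the dimension. Along a digital $(t,s)$-sequence, with $n$ unrestricted, the error is $O(n^{-1}\log n)$ without scrambling and $O(n^{-1}\log n\sqrt{\log\log n})$ under every scrambling. The two-dimensional Sobol' sequence attains both rates. For nets that need not be digital we prove the upper bound $O(n^{-1}(\log n)^{s/2})$.

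*Key words and phrases.* Digital net, dual net, integration, multiresolution, quasi-Monte Carlo, Walsh functions.

## 1. Introduction.

Let $I$ be the integral of $f$ over $[0,1]^s$, and let $\hat I$ be the average of $f$ over the $n$ points of a net whose digits have been randomly permuted. Owen (1997) proved that $\hat I$ has variance $O(n^{-3}(\log n)^{s-1})$ when $f$ is smooth and $t=0$, and Owen (1998) extended this to $t>0$. The 1997 paper sets its rate beside the Koksma–Hlawka rate $n^{-1}(\log n)^{s-1}$. That rate serves there both as the benchmark for unscrambled nets and as the guarantee that survives an unlucky scrambling. Owen cautions that the two rates describe different things, since the first concerns one smooth $f$ and the second lets $f$ depend on the points.

Here we keep the smooth $f$ fixed and ask how large the error can be over all choices of the permutations. This determines how much of the accuracy of scrambled nets can be had with certainty. Throughout, smooth means that the mixed partial derivatives are Hölder continuous, and rates refer to a fixed base $b$, fixed $t$ and fixed $s\ge 2$.

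For digital nets, which include those of Sobol', Faure, Niederreiter and Niederreiter–Xing, the answer has exactly one logarithm. Theorem 2 shows that every scrambling has error $O(n^{-1}\log n)$. This removes $s-2$ logarithms from the Koksma–Hlawka rate. Theorem 4 shows that nothing more can be removed: for every smooth $f$ that is not a sum of univariate functions, every sufficiently large digital net has a scrambling with error at least $cn^{-1}\log n$.

For a digital sequence and arbitrary $n$, the classical rate is $n^{-1}(\log n)^s$. Theorem 3 lowers it, for smooth $f$, to $n^{-1}\log n$ without scrambling and to $n^{-1}\log n\sqrt{\log\log n}$ under every scrambling. Owen and Pan (2022) searched without success for an explicit integrand on which Sobol' points need a power of $\log n$ above the first. By Theorem 3, no smooth integrand has that property in any dimension. Theorem 5 shows that the iterated logarithm for scrambled sequences is necessary.

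Section 2 gives definitions and reduces the problem to products of piecewise linear functions. Section 3 treats arbitrary nets, for which Theorem 1 gives the exponent $s/2$ in place of $s-1$. Section 4 contains the upper and lower bounds for digital constructions. Section 5 has two examples in the plane. The first is Theorem 5. The second is a family of nondigital nets all of whose scramblings have error $O(n^{-1})$ on smooth functions. Section 6 compares these results with earlier work and says what remains open.

## 2. Background.

The integers $s\ge2$ and $b\ge2$ are the dimension and the base. Coordinates appear as superscripts. The letter $C$ denotes a finite constant that depends only on $b$, $s$ and the Hölder exponent $\beta$ defined below, and it may change from line to line. We write $z_+=\max(z,0)$. For a vector $\kappa=(k_1,\dots,k_s)$ of nonnegative integers, $|\kappa|=\sum_jk_j$.

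### 2.1. Nets and digital nets.

Let $\Omega$ be the set of digit strings $a=(a_1,a_2,\dots)$ with $a_k\in\{0,\dots,b-1\}$, under the uniform product measure. The string $a$ represents $\sum_ka_kb^{-k}\in[0,1]$. Points are elements of $\Omega^s$, and functions on $[0,1]^s$ are regarded as functions on $\Omega^s$. With this convention, numbers having two expansions need no separate treatment.

A cylinder of shape $\kappa$ is obtained by fixing the first $k_j$ digits of coordinate $j$, for each $j$. Its length is $|\kappa|$ and its volume is $b^{-|\kappa|}$. Cylinders correspond to the usual elementary intervals.

**DEFINITION 1.** Let $0\le t\le m$ and $n=b^m$. Points $A_0,\dots,A_{n-1}$ form a $(t,m,s)$-net if each cylinder of length $m-t$ contains $b^t$ of them.

We write $\hat I_n(G)=n^{-1}\sum_{i<n}G(A_i)$ and $I(G)=\int G$. A net integrates $G$ exactly whenever $G$ is constant on the cylinders of some shape $\kappa$ with $|\kappa|\le m-t$.

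For digital constructions $b$ is a prime power. The digits are identified with the field $\mathbb F_b$ by a fixed bijection that sends $0$ to $0$.

**DEFINITION 2.** Given $c^j_{k\nu}\in\mathbb F_b$, and writing $i=\sum_{\nu\ge0}i_\nu b^\nu$, let digit $k$ of $A_i^j$ be $\sum_\nu c^j_{k\nu}i_\nu\in\mathbb F_b$. If the first $b^m$ points form a $(t,m,s)$-net, they are a digital $(t,m,s)$-net. If this holds for all $m\ge t$, then $(A_i)$ is a digital $(t,s)$-sequence.

Niederreiter (1992) and Dick and Pillichshammer (2010) describe the standard constructions.

### 2.2. Scramblings.

A scrambling $\pi=(\pi^1,\dots,\pi^s)$ applies a permutation to digit $k$ of coordinate $j$. The permutation may depend on $j$, on $k$ and on the preceding digits of that coordinate. We call $\pi$ *positional* if the permutation depends on $j$ and $k$ only. The identity and all digital shifts are positional.

Each $\pi^j$ preserves measure and permutes the cylinders of each length. Hence a scrambled net is a net. The randomization of Owen (1995) draws all the permutations independently and uniformly.

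**DEFINITION 3.** The worst scrambling error of $A_0,\dots,A_{n-1}$ for $f$ is
$$W_n(f)=\sup_\pi|\hat I_n(f\circ\pi)-I(f)|.$$

The set of scramblings is a countable product of finite sets, and so is a compact metric space. For continuous $f$ the error is continuous in $\pi$, and Owen's distribution gives positive probability to every nonempty open set. Thus $W_n(f)$ is the $L^\infty$ norm of the same random error whose squared $L^2$ norm is the scrambled net variance.

### 2.3. Multiresolution and Walsh functions.

For $g$ on $\Omega$, let $E_kg$ be its conditional mean given the first $k$ digits. Put $\Delta_0=E_0$ and $\Delta_k=E_k-E_{k-1}$ for $k\ge1$. On $\Omega^s$ put $\Delta_\kappa=\Delta_{k_1}\otimes\cdots\otimes\Delta_{k_s}$. These mutually orthogonal projections give the multiresolution of Owen (1997), with the scales renumbered. They commute with composition by a scrambling.

Now let $b$ be a prime power, and fix a nontrivial additive character $\chi$ of $\mathbb F_b$. For a finitely supported sequence $h=(h_1,h_2,\dots)$ in $\mathbb F_b$, its *level* $|h|$ is the position of its last nonzero entry, with $|0|=0$. The Walsh functions $w_h(a)=\chi(\sum_kh_ka_k)$ with $|h|=k$ are an orthonormal basis for the range of $\Delta_k$. Write $\hat g(h)=\int g\,\overline{w_h}$.

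For $h=(h^1,\dots,h^s)$, put $|h|=\sum_j|h^j|$ and $w_h(A)=\prod_jw_{h^j}(A^j)$. The dual spaces of a digital construction are
$$D_m=\Big\{h:\ \sum_{j,k}h^j_kc^j_{k\nu}=0\ \text{ for }0\le\nu<m\Big\}.$$
They are vector spaces over $\mathbb F_b$ and they decrease with $m$. By linearity, the average of $w_h(A_i)$ over an aligned block $\lambda b^m\le i<(\lambda+1)b^m$ has modulus one if $h\in D_m$, and is zero otherwise.

If the first $b^m$ points are a $(t,m,s)$-net, it follows that every nonzero $h\in D_m$ has $|h|>m-t$. Therefore
$$\#\{h\in D_m:\ |h^j|\le k_j\text{ for all }j\}\le b^{(|\kappa|-m+t)_+}.\tag{2.1}$$
This is immediate if $|\kappa|\le m-t$. Otherwise choose $\kappa'\le\kappa$ componentwise with $|\kappa'|=m-t$. The subspace being counted lies in a space of dimension $|\kappa|$, and it meets the $(m-t)$-dimensional subspace $\{h:|h^j|\le k_j'\text{ for all }j\}$ only in zero. These facts are standard; see Niederreiter and Pirsic (2001).

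### 2.4. Elementary lemmas.

For $u\subseteq\{1,\dots,s\}$, let $\partial^uf$ be the derivative of $f$ taken once in each coordinate of $u$.

**DEFINITION 4.** A real function $f$ on $[0,1]^s$ is smooth if, for some $\beta\in(0,1]$, every $\partial^uf$ is Hölder continuous with exponent $\beta$. We let $\|f\|_\beta$ be the maximum over $u$ of the sum of $\sup|\partial^uf|$ and the Hölder constant of $\partial^uf$.

Owen (1997) states this condition for $u=\{1,\dots,s\}$ and works with it for every $u$. We assume it for every $u$.

A *ramp of depth* $d\ge0$ is either the constant $1$ or a function $R(x)=b^d\int_0^x1_J$, where $J=[cb^{-d},(c+1)b^{-d}]$ for an integer $0\le c<b^d$. A *ramp product* of depth $d$ is a function $\prod_jR_j(x^j)$ whose factors are ramps of depth $d$. Its values lie in $[0,1]$.

**LEMMA 1.** *A smooth $f$ has a uniformly convergent expansion $f=\sum_{d\ge0}\sum_Rc_{d,R}R$, where $R$ runs over the ramp products of depth $d$ and*
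$$\sum_R|c_{d,R}|\le Cb^{-\beta d}\|f\|_\beta .$$

**PROOF.** Let $\varphi_u$ be $\partial^uf$ with the coordinates outside $u$ set to zero. Then
$$f(x)=f(0)+\sum_{u\ne\emptyset}\int_{[0,x^u]}\varphi_u .$$
Let $\varphi_{u,d}$ be the step function obtained by averaging $\varphi_u$ over the $b$-adic cubes of side $b^{-d}$, and put $\varphi_{u,-1}=0$. The differences $\varphi_{u,d}-\varphi_{u,d-1}$ sum uniformly to $\varphi_u$. Each is bounded by $Cb^{-\beta d}\|f\|_\beta$ and is constant on each of the $b^{d|u|}$ cubes. The integral over $[0,x^u]$ of the indicator of one cube is $b^{-d|u|}$ times a ramp product. □

It will therefore be enough to bound the error for scrambled ramp products, and any polynomial dependence on $d$ is harmless. In the upper bounds below,
$$G=\prod_jg_j,\qquad g_j=R_j\circ\pi^j,$$
denotes a scrambled ramp product of depth $d$.

Put $p(k)=\min\{(k-1)_+,d\}$. For each $j$ there are nested cylinders $J^j_0\supset\dots\supset J^j_d$ in $\Omega$, where $J_p^j$ has length $p$, such that
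$$|\Delta_kg_j|\le b^{\,p(k)+1-k}\,1_{J^j_{p(k)}}\qquad\text{for all }k\ge0.\tag{2.2}$$
It suffices to check this for an unscrambled, nonconstant ramp $R$, using the cylinders that contain $J$. The case $k=0$ is clear. For $1\le k\le d$ we have $|\Delta_kR|\le1$, and $R$ is constant on every cylinder of length $k-1$ that does not contain $J$. For $k>d$,
$$\Delta_kR(a)=b^{d-k}\Big(a_k-\frac{b-1}2\Big)1_J(a).\tag{2.3}$$

By (2.2), the series $G=\sum_\kappa\Delta_\kappa G$ converges absolutely and uniformly, and
$$\|\Delta_kg_j\|_1\le b^{1-k},\qquad\|\Delta_kg_j\|_2^2\le b^{\,p(k)+2-2k}.\tag{2.4}$$

**LEMMA 2.** *For a $(t,m,s)$-net, with $\rho=m-t$, we have $\hat I_n(G)-I(G)=\sum_{|\kappa|>\rho}\hat I_n(\Delta_\kappa G)$. For any set $\mathcal K$ of shapes,*
$$\sum_{\kappa\in\mathcal K}|\hat I_n(\Delta_\kappa G)|\le b^s\sum_{\kappa\in\mathcal K}b^{-|\kappa|}+b^s(d+2)^sb^{-\rho}.$$

**PROOF.** The terms with $|\kappa|\le\rho$ are integrated exactly, which gives the identity. By (2.2), $|\Delta_\kappa G|$ is at most $b^{s+P-|\kappa|}$ times the indicator of a cylinder of length $P=\sum_jp(k_j)$. That cylinder holds a fraction at most $b^{-P}+b^{-\rho}$ of the points. The bound follows because $\sum_{k\ge0}b^{p(k)-k}\le d+2$. □

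For prime power $b$, say that two sequences $h,h'$ are in the same *class* if $|h|=|h'|$ and $h_k=h_k'$ for all $k>d$. Each level $k\le d$ forms a single class. Define $\alpha_j(h)$ to be the maximum of $b^{|h'|}|\hat g_j(h')|$ over the class of $h$.

**LEMMA 3.** *For each $k\ge0$, the sum of $\alpha_j^2$ over the classes of level $k$ is at most $b^2$. In particular $\alpha_j\le b$. If $\pi$ is positional, the sum of $\alpha_j$ over these classes is also at most $b^2$.*

**PROOF.** For $k\le d$ use the first bound in (2.4). For $k>d$, the first $d$ digits are constant on the support of $\Delta_kg_j$. Hence $|\hat g_j|$ takes the same value on all $b^d$ members of a class. Parseval's identity and the second bound in (2.4) give the first claim.

If $\pi$ is positional and $k>d$, then by (2.3) $\Delta_kg_j$ does not depend on $a_{d+1},\dots,a_{k-1}$. Only the $b-1$ classes whose entries vanish in those positions can have $\alpha_j\ne0$. □

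## 3. Smooth integrands, arbitrary nets.

Taken one at a time, the shapes with $|\kappa|$ near $m$ each contribute $O(1/n)$, and there are of order $m^{s-1}$ of them. This gives the Koksma–Hlawka rate. To do better, we bound the factor with the finest scale in absolute value. That frees enough digits for the net to integrate exactly the modulus of a whole sum of the remaining factors, and orthogonality then applies.

**THEOREM 1.** *Let $f$ be smooth. For every $(t,m,s)$-net in any base $b\ge2$,*
$$W_n(f)\le C\|f\|_\beta\,\frac{b^t(m-t+1)^{s/2}}n .$$

**PROOF.** Put $\rho=m-t$ and $\delta=\lfloor\rho/(s(s+1))\rfloor$. By Lemma 1 it suffices to show that
$$|\hat I_n(G)-I(G)|\le C(d+1)^s(\rho+1)^{s/2}b^{-\rho}.\tag{3.1}$$
If $d\ge\delta$, then $\rho+1\le C(d+1)$, and Lemma 2 gives (3.1). So suppose that $d<\delta$. By Lemma 2, the shapes with $|\kappa|>\rho+\delta$ contribute at most
$$Cb^{-\rho}\big\{(\rho+1)^{s-1}b^{-\delta}+(d+1)^s\big\}\le C(d+1)^sb^{-\rho}.$$

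Assign each remaining shape to the first coordinate at which its largest entry occurs. The $s$ cases are alike, so take this coordinate to be $1$. Fix $|\kappa|=v\in(\rho,\rho+\delta]$ and $k_1=k$. Then $k\ge\rho/s\ge(s+1)\delta$. Group these shapes according to the values of $p(k_j)$ and $\lfloor k_j/\delta\rfloor$ for $j\ge2$. There are at most $C(d+1)^{s-1}$ groups, each with at most $(v+1)^{s-2}$ members.

For one group $\mathcal K$, let $F=\sum_{\kappa\in\mathcal K}\prod_{j\ge2}\Delta_{k_j}g_j$. By (2.2),
$$\Big|\sum_{\kappa\in\mathcal K}\Delta_\kappa G\Big|\le b^{\,p(k)+1-k}\,1_{J^1_{p(k)}}\,|F|.$$
The right side is constant on the cylinders of a shape whose length is at most
$$d+(v-k)+(s-1)\delta\le\rho.$$
The net therefore integrates it exactly, and the result is $b^{1-k}\|F\|_1$.

The terms of $F$ are orthogonal, and all are supported on one cylinder, of volume $V=\prod_{j\ge2}b^{-p(k_j)}$. By (2.4), each has squared norm at most $b^{2(s-1)-2(v-k)}/V$. Hence
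$$\|F\|_1\le V^{1/2}\|F\|_2\le b^{s-1-v+k}(v+1)^{(s-2)/2}.$$
Each group thus contributes at most $b^{s-v}(v+1)^{(s-2)/2}$. Summing over the groups, over $k\le v$ and over $v>\rho$ gives (3.1). □

## 4. Smooth integrands, digital nets and sequences.

For a digital net the error is a sum over the dual space, which may contain of order $m^{s-1}$ vectors $h$ with $|h|$ near $m$. Lemma 4 shows that such a vector is determined, up to boundedly many choices, by its longest component, and likewise by its second longest component. The reason is that two dual vectors with a common component have a short difference. By Lemma 3, each coordinate has total squared weight $O(m)$ to distribute over these vectors, however it is scrambled. The Cauchy–Schwarz inequality then leaves a single factor of $m$.

### 4.1. Upper bounds.

We treat nets and sequences together. Let $t\le m_0\le m_1$, and suppose that the first $b^m$ points form a digital $(t,m,s)$-net for each $m\in[m_0,m_1]$. Put
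$$N=m_1-m_0+1,\qquad\rho=m_1-t.$$
For an integer $r\ge1$, write $m(h)=|h|+t-r$ and $q_r=(r/s-d)_+$. Let $S_r$ be the set of $h$ such that
$$m_0\le m(h)\le m_1,\qquad h\in D_{m(h)},\qquad|h^1|\ge|h^2|\ge\cdots\ge|h^s|.$$
Every $h\in S_r$ satisfies $r\le|h|\le\rho+r$.

**LEMMA 4.** *Fix a class of level $k$.*

(i) *At most $C(d+1)^{s-1}b^{\,r-q_r/2}$ members of $S_r$ have $h^1$ in this class.*

(ii) *At most $C(d+1)^{s-1}b^{\,r}\{1+N/(k+1)\}$ members of $S_r$ have $h^2$ in this class.*

**PROOF.** Let $j\in\{1,2\}$ be the coordinate whose class is fixed. Put $q=(k-d)_+$ and $\delta=\lfloor q/(2s)\rfloor$. Since $2s(\delta+1)\ge q+1$ and $k+1\le(q+1)(d+1)$,
$$\frac{k+1}{\delta+1}\le2s(d+1).\tag{4.1}$$
Group the vectors being counted according to the values $\lfloor|h^i|/(\delta+1)\rfloor$ for $i\ne j$.

In a nonempty group, choose $h_*$ with $|h_*|$ as small as possible. The dual spaces decrease, so the whole group lies in $D_{m(h_*)}$. For $h$ in the group,
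$$|h^j-h_*^j|\le\min(k,d)=k-q,\qquad|h^i-h_*^i|\le|h_*^i|+\delta\quad(i\ne j).$$
These bounds add up to at most $|h_*|-q/2=m(h_*)-t+r-q/2$. Applying (2.1) to the differences $h-h_*$ shows that the group has at most $b^{(r-q/2)_+}$ members.

For (i), all levels are at most $k$, so by (4.1) there are at most $\{2s(d+1)\}^{s-1}$ groups. If any group is nonempty, then $k\ge r/s$ and hence $q\ge q_r$. Because $q_r\le r$, we obtain $(r-q/2)_+\le r-q_r/2$.

For (ii), the coordinates $i\ge3$ give at most $\{2s(d+1)\}^{s-2}$ choices. The level
$$|h^1|=m(h)-t+r-k-\sum_{i\ge3}|h^i|$$
lies in a range of at most $N+sk$ consecutive integers. By (4.1), it gives at most
$$2+\frac{N+sk}{\delta+1}\le C(d+1)\Big(1+\frac N{k+1}\Big)$$
choices. Each group has at most $b^r$ members. □

Define
$$T_m(G)=b^{m-t}\sum_{0\ne h\in D_m}\ \prod_{j=1}^s|\hat g_j(h^j)|.$$
Expanding each $\Delta_\kappa G$ in Walsh functions shows that, for any aligned block $B$ of $b^m$ indices,
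$$\Big|\sum_{i\in B}\{G(A_i)-I(G)\}\Big|\le b^t\,T_m(G).\tag{4.2}$$

**LEMMA 5.** *For every scrambling,*
$$\sum_{m=m_0}^{m_1}T_m(G)\le C(d+1)^{s+1}\big\{(\rho+1)^2+N(\rho+1)\log(\rho+2)\big\}^{1/2}.$$
*For a positional scrambling, the sum is at most $C(d+1)^{s+1}(\rho+1)$.*

**PROOF.** Index the pairs $(m,h)$ with $0\ne h\in D_m$ by $h$ and $r=|h|-m+t\ge1$. The $s!$ possible orderings of the levels $|h^j|$ are treated alike, so consider $h\in S_r$. The corresponding term is at most
$$b^{-r}\prod_j\alpha_j(h^j)\le b^{s-2-r}\alpha_1(h^1)\alpha_2(h^2).$$
Sum first within a class, then over the classes of one level, and then over the levels $0\le k\le\rho+r$. Lemmas 3 and 4 give
$$\sum_{h\in S_r}\alpha_1(h^1)^2\le C(d+1)^{s-1}b^{\,r-q_r/2}\,r(\rho+1),\tag{4.3}$$
$$\sum_{h\in S_r}\alpha_2(h^2)^2\le C(d+1)^{s-1}b^{\,r}\,r\{\rho+1+N\log(\rho+2)\}.$$
Here we used $\rho+r+1\le2r(\rho+1)$ and $\sum_{k\le\rho+r}(k+1)^{-1}\le Cr\log(\rho+2)$. The first claim follows from the Cauchy–Schwarz inequality and the bound
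$$\sum_{r\ge1}rb^{-q_r/4}\le C(d+1)^2.$$

For a positional scrambling, Lemma 3 shows that (4.3) also holds with $\alpha_1$ in place of $\alpha_1^2$. Bounding $\alpha_2$ by $b$ and summing over $r$ gives the second claim. □

**THEOREM 2.** *Let $f$ be smooth. For every digital $(t,m,s)$-net,*
$$W_n(f)\le C\|f\|_\beta\,\frac{b^t(m-t+1)}n .$$

**PROOF.** Take $m_0=m_1=m$ in Lemma 5. Then $N=1$ and $T_m(G)\le C(d+1)^{s+1}(m-t+1)$. Now apply (4.2) and Lemma 1. □

**REMARK 1.** Because (4.2) holds for every aligned block, the rate $n^{-1}\log n$ also holds along a digital sequence at the sample sizes $n=\lambda b^m$, $1\le\lambda<b$, used by Owen (1997).

**THEOREM 3.** *Let $f$ be smooth and let $(A_i)$ be a digital $(t,s)$-sequence. For all $n\ge3$,*
$$W_n(f)\le C\|f\|_\beta\,\frac{b^t\log n\sqrt{\log\log n}}n.\tag{4.4}$$
*If $\pi$ is positional, and in particular if the sequence is not scrambled, then for all $n\ge2$ and $M\ge t$,*
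$$|\hat I_n(f\circ\pi)-I(f)|\le C\|f\|_\beta\,\frac{b^t\log n}n,\tag{4.5}$$
$$\frac1{M-t+1}\sum_{m=t}^Mb^m\,|\hat I_{b^m}(f\circ\pi)-I(f)|\le C\|f\|_\beta\,b^t.\tag{4.6}$$

**PROOF.** Let $m_1=\lfloor\log_bn\rfloor$. The indices $i<n$ split into aligned blocks, with at most $b-1$ blocks of size $b^m$ for each $m\le m_1$. The blocks with $m<t$ contain fewer than $b^t$ indices in all, and $0\le G\le1$. By (4.2),
$$n\,|\hat I_n(G)-I(G)|\le b^t\Big\{1+(b-1)\sum_{m=t}^{m_1}T_m(G)\Big\}.$$
If the sum is nonempty, apply Lemma 5 with $m_0=t$, so that $N=\rho+1$. Together with Lemma 1 this proves (4.4) and (4.5).

For (4.6), apply (4.2) to the first block of each size. Then use Lemma 1 and the positional case of Lemma 5, with $m_0=t$ and $m_1=M$. □

**REMARK 2.** The affine matrix scrambling of Matoušek (1998) turns a digital $(t,s)$-sequence into a digitally shifted digital $(t,s)$-sequence. Thus (4.5) and (4.6) hold for every outcome of that randomization.

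### 4.2. The lower bound.

Call $f$ *additive* if it is a sum of functions of one coordinate each. For smooth additive $f$, one-dimensional stratification gives $W_n(f)=O(b^t/n)$ on any $(t,m,s)$-net. For all other smooth $f$, Theorem 2 gives the exact order.

**THEOREM 4.** *Let $f$ be smooth and not additive, and fix $t$ and a prime power $b$. There are $c>0$ and $m_*$, depending only on $f$, $b$, $s$ and $t$, such that every digital $(t,m,s)$-net with $m\ge m_*$ satisfies*
$$W_n(f)\ge c\,\frac mn .$$

**PROOF.** We construct a random scrambling whose bias has this size. It aligns the scrambled digits with a family of dual vectors whose number is proportional to $m$.

*Reduction.* Some ANOVA effect of $f$, indexed by a set $u$ with $|u|\ge2$, is nonzero. Let $f_u$ be $f$ integrated over the coordinates outside $u$. That effect is an average of mixed differences of $f_u$ in all the coordinates of $u$. Hence $\varphi=\partial^uf_u$ is not identically zero.

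Scrambling the coordinates outside $u$ uniformly at random, and taking expectations, replaces $f$ by $f_u$. The projection of the net onto $u$ is a digital $(t,m,|u|)$-net. We may therefore assume that $u=\{1,\dots,s\}$. Choose a $b$-adic cube $Q=\prod_jJ_j$, of side $b^{-d}$, with $\int_Q\varphi\ne0$.

*Dual vectors.* Put $L=\lfloor m/(4s)\rfloor$ and $K=\lfloor L/(t+1)\rfloor$. Take $m$ large enough that $L\ge\max(d,t+1)$. Then also $sd\le m-t$ and $m/2-t\ge L$. For $1\le\nu\le K$, define
$$k_{\nu j}=L+\nu(t+1)\quad(j<s),\qquad k_{\nu s}=m+1-\sum_{j<s}k_{\nu j}\ge\frac m2+1 .$$
The vectors $h$ with $|h^j|\le k_{\nu j}$ for all $j$ form a space of dimension $m+1$, while $D_m$ is defined by $m$ equations. So this space contains a nonzero $h_\nu\in D_m$.

Since $|h_\nu|\ge m-t+1$, the levels $l_{\nu j}=|h_\nu^j|$ satisfy $k_{\nu j}-t\le l_{\nu j}\le k_{\nu j}$. Thus for each $j$ the levels $l_{1j},\dots,l_{Kj}$ are distinct and exceed $L$.

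*The scrambling.* Let $z_\nu=(z_{\nu1},\dots,z_{\nu s})$ be uniform on $Z=\{z\in\mathbb F_b^s:\sum_jz_j=0\}$. Let $\sigma_{\nu j}$ be uniform among the bijections from $\mathbb F_b$ to $\{0,\dots,b-1\}$ that send $0$ to $b-1$.

In coordinate $j$, leave the first $d$ digits of $a$ unchanged. If $a\in J_j$, replace digit $l_{\nu j}$ by
$$\sigma_{\nu j}\big(h^j_\nu\cdot a+z_{\nu j}\big),$$
where the dot denotes the sum of products in $\mathbb F_b$. Given the earlier digits, this permutes digit $l_{\nu j}$. To every other digit add a uniform random element of $\mathbb F_b$, drawn once for each coordinate and position. All these random choices are independent.

*The law of one scrambled point.* Suppose that $A_i\notin Q$. Then at most $s-1$ entries of each $z_\nu$ are used, and these are independent and uniform. The scrambled point is therefore uniform in the cube of side $b^{-d}$ that contains $A_i$.

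Suppose instead that $A_i\in Q$. Since $h_\nu\in D_m$, we have $\sum_jh_\nu^j\cdot A_i^j=0$. The $s$ digits in positions $l_{\nu1},\dots,l_{\nu s}$, which we call group $\nu$, therefore have the law $\mu$ of $(\sigma_{\nu j}(z_{\nu j}))_j$. This law depends on neither $i$ nor $\nu$. Different groups are independent. All other digits beyond position $d$ are uniform, and are independent of each other and of the groups.

Under $\mu$, any $s-1$ of the digits $x_1,\dots,x_s$ are independent and uniform. Moreover $E\sigma_{\nu j}(z)-(b-1)/2$ equals $(b-1)/2$ for $z=0$ and $-1/2$ otherwise. In both cases it equals $\frac12\sum_{\theta\ne0}\chi(\theta z)$. With $\mu_0$ denoting the uniform law on $s$ digits, it follows that
$$\gamma:=\sum_x(\mu-\mu_0)(x)\prod_jx_j=E_\mu\prod_j\Big(x_j-\frac{b-1}2\Big)=\frac{b-1}{2^s}>0.$$
The last equality holds because $\chi(\sum_j\theta_jz_j)$ averages to zero over $Z$ unless all the $\theta_j$ are equal.

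*The bias.* Let $P_\nu$ be the law on $Q$ under which groups $1,\dots,\nu$ have law $\mu$ and all other digits beyond position $d$ are uniform, independently. Each cube of side $b^{-d}$ contains its exact share of the net. Hence
$$E\hat I_n(f\circ\pi)-I(f)=\operatorname{vol}(Q)\sum_{\nu=1}^K\Big(\int f\,dP_\nu-\int f\,dP_{\nu-1}\Big).$$

In term $\nu$, condition on the digits outside group $\nu$. Let $Y$ be the point having those digits and zeros in group $\nu$. By inclusion and exclusion, the value of $f$ at $(Y^j+x_jb^{-l_{\nu j}})_j$ is the integral of $\varphi$ over
$$\prod_j\,[Y^j,\ Y^j+x_jb^{-l_{\nu j}}],$$
plus terms that each omit at least one $x_j$. The latter terms have the same mean under $\mu$ and $\mu_0$.

The displayed box has volume $b^{-|h_\nu|}\prod_jx_j$. It lies in the cube of side $b^{-L}$ determined by the leading digits of $Y$, and that cube is uniformly distributed among such cubes in $Q$. Uniform continuity of $\varphi$ now gives
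$$E\hat I_n(f\circ\pi)-I(f)=\Big(\gamma\int_Q\varphi+o(1)\Big)\sum_{\nu=1}^Kb^{-|h_\nu|}$$
as $m\to\infty$, uniformly over nets. Since $|h_\nu|\le m+1$, the last sum is at least $K/(bn)$. Finally, $W_n(f)$ is at least the modulus of the bias. □

## 5. Examples.

In this section $b=s=2$.

### 5.1. The iterated logarithm is necessary.

Take $c^1_{k\nu}=1_{\nu=k-1}$ and $c^2_{k\nu}=\binom\nu{k-1}\bmod2$. This is the $(0,2)$-sequence of Sobol' (1967), which is also the base 2 sequence of Faure (1982). Its first coordinate is the van der Corput sequence. The integrand $x^1$ therefore has error exactly $-1/(2n)$ at $n=2^m$, and error of order $n^{-1}\log n$ along $n=(4^M-1)/3$; see Owen and Pan (2022), Proposition 2. So the orders in (4.5) and (4.6) cannot be improved.

To show the same for (4.4), we use the multilinear test function of Owen (1997), without its normalizing constant.

**THEOREM 5.** *Let $f(x)=(x^1-\frac12)(x^2-\frac12)$. For the sequence above, there are a constant $c>0$ and a single scrambling $\pi$ such that*
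$$|\hat I_n(f\circ\pi)-I(f)|\ge c\,\frac{\log n\sqrt{\log\log n}}n$$
*for infinitely many $n$.*

**PROOF.** Let $M=4^K$ and $n=(4^M-1)/3$. Suppose that the permutations of the first $L$ digits in both coordinates have been prescribed. We show that, whenever $2^{K-1}>L$, they extend to a scrambling with
$$n\,|\hat I_n(f\circ\pi)-I(f)|>M\sqrt K/240.\tag{5.1}$$
For each $K_0$, the scramblings that satisfy (5.1) for some $K\ge K_0$ then form an open dense set. By Baire's theorem, some $\pi$ satisfies (5.1) for infinitely many $K$. This suffices, because $M\sqrt K$ has the order of $\log n\sqrt{\log\log n}$.

*Walsh sums.* Associate with $h=(h^1,h^2)$ the power series over $\mathbb F_2$
$$\sum_kh^1_kz^{k-1}+\sum_lh^2_l\,\frac{z^{l-1}}{(1+z)^l}=\sum_{\nu\ge0}e_\nu z^\nu .$$
Then $w_h(A_i)=(-1)^{\sum_\nu e_\nu i_\nu}$. Suppose that $e_\lambda$ is the first nonzero coefficient and that $\lambda<2M$. On each aligned block of $2^{\lambda+1}$ indices, $w_h(A_i)$ takes opposite constant values on the two halves. Since $3n+1=2^{2M}$,
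$$\Big|\sum_{i<n}w_h(A_i)\Big|=\operatorname{dist}(n,2^{\lambda+1}\mathbb Z)\ge\frac{2^{\lambda+1}-1}3\ge\frac{2^\lambda}3.\tag{5.2}$$

Expanding $1=\{(1+z)+z\}^{l-1}$ and dividing by $(1+z)^l$ shows that $(1+z)^{-l}$ is the series of $(0,\eta_l)$, for some $\eta_l$ of level exactly $l$.

Call $(k,l)$ *matched* if $\lambda=k+l-1$ is less than $2M$ and is divisible by a power of two $P\ge l$. In that case
$$(1+z)^{-l}=(1+z)^{P-l}(1+z^P+z^{2P}+\cdots).$$
This series has coefficient one at $\lambda-l=k-1$ and at $\lambda$, and zeros in between. Its truncation after degree $k-1$ defines an $h^1$ of level $k$. For $h=(h^1,\eta_l)$, the bound (5.2) then holds with $\lambda=k+l-1$.

*Choice of the scrambling.* Encode digit $k$ of the scrambled first coordinate as $g_k=(-1)^{x_k}$. The possible $g_k$ are exactly the functions $(-1)^{a_k}\xi(a_1,\dots,a_{k-1})$ with $\xi$ taking values $\pm1$, and they can be chosen separately for each $k$. Define $g_l'$ in the same way for the second coordinate. Because $x-\frac12=-\sum_k2^{-k-1}(-1)^{x_k}$ and $I(f)=0$,
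$$n\{\hat I_n(f\circ\pi)-I(f)\}=\frac14\sum_{k\ge1}\int g_kF_k,$$
where
$$F_k=\sum_{l\ge1}2^{-k-l}\sum_{|h^1|=k}w_{h^1}\sum_{i<n}w_{h^1}(A_i^1)\,g'_l(A_i^2).$$

The function $F_k$ is $(-1)^{a_k}$ times a function of the earlier digits. For each $k>L$ we can therefore choose $g_k$ with $\int g_kF_k=\|F_k\|_1$. We can also negate all of these choices at once. One of the two resulting scramblings satisfies
$$n\,|\hat I_n(f\circ\pi)-I(f)|\ge\frac14\sum_{k>L}\|F_k\|_1.\tag{5.3}$$

For $l>L$, take $g_l'=\varepsilon_lw_{\eta_l}$ with independent uniform signs $\varepsilon_l$, and write term $l$ of $F_k$ as $\varepsilon_lF_{kl}$. If $(k,l)$ is matched, then by (5.2) $F_{kl}$ has a Walsh coefficient of modulus at least $1/6$. Hence $\|F_{kl}\|_1\ge1/6$.

Let $\Lambda_k$ be the set of $l>L$ for which $(k,l)$ is matched, and suppose it is nonempty. By symmetry of the signs, deleting the terms outside $\Lambda_k$ cannot increase $E|F_k|$. The inequalities of Khintchine and Cauchy–Schwarz give
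$$E\|F_k\|_1\ge\int\Big(\frac13\sum_{l\in\Lambda_k}F_{kl}^2\Big)^{1/2}\ge\frac{\sum_{l\in\Lambda_k}\|F_{kl}\|_1}{(3|\Lambda_k|)^{1/2}}\ge\frac16\Big(\frac{|\Lambda_k|}3\Big)^{1/2}.$$

*Counting matched pairs.* Let $M/2<k\le M$ and $K\le q\le2K-1$. Suppose that the binary digit of $k-1$ with weight $2^{q-1}$ is zero. Then
$$l=2^q-\{(k-1)\bmod2^q\}$$
lies in $(2^{q-1},2^q]$ and belongs to $\Lambda_k$. Different $q$ give different $l$.

At least half of the $M/2$ values of $k$ have at least $K/2$ zeros among these $K$ digits. The mean of the right side of (5.3) is therefore at least
$$\frac14\cdot\frac M4\cdot\frac16\sqrt{K/6}>\frac{M\sqrt K}{240}.$$
Some choice of the signs gives (5.1). □

### 5.2. Nondigital nets can avoid the logarithm.

All $(0,m,2)$-nets in base 2 have the same scrambled net variance, by the gain formula in Owen (1997). Their worst scramblings can nevertheless differ in order of magnitude.

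**THEOREM 6.** *For each $m\ge1$ there is a $(0,m,2)$-net in base 2 such that $W_n(f)\le C\|f\|_\beta/n$ for every smooth $f$.*

**PROOF.** Index the points by $a\in\{0,1\}^m$. The first coordinate has digits $a_1,\dots,a_m$. The second has digits
$$y_l=a_{m+1-l}+\phi_l(a_1,\dots,a_{m-l};\,y_1,\dots,y_{l-1})\pmod2,\qquad1\le l\le m.$$
All later digits are zero. By induction on $l$, the map $a\mapsto(a_1,\dots,a_{m-l},y_1,\dots,y_l)$ is a bijection. So any Boolean functions $\phi_l$ give a $(0,m,2)$-net. Choose all their values independently and uniformly.

For $1\le k,l\le m$, define
$$\theta_{kl}=\max_{\xi,\xi'}\Big|\frac1n\sum_a(-1)^{a_k+y_l}\,\xi(a_1,\dots,a_{k-1})\,\xi'(y_1,\dots,y_{l-1})\Big|,$$
where $\xi$ and $\xi'$ take values in $[-1,1]$. By bilinearity, the maximum is attained at functions with values $\pm1$. Writing $\tau=m-\max(k,l)$, there are at most $2^{2^{m-\tau}}$ such pairs.

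Condition on $\phi_1,\dots,\phi_{l-1}$ and fix one pair. The average above is then a sum of $n/2$ independent signs, one for each argument of $\phi_l$, with coefficients of modulus at most $2/n$. The usual bound on the expected maximum of sub-Gaussian variables gives $E\theta_{kl}\le2\cdot2^{-\tau/2}$.

At most two pairs $(k,l)$ share given values of $\tau$ and $k+l$. We can therefore fix the $\phi_l$ so that
$$\sum_{k,l\le m,\ k+l>m}2^{m-k-l}\,2^{\tau/4}\,\theta_{kl}\le C.\tag{5.4}$$

Let $G$ be any scrambled ramp product of depth $d$. By (2.2), for $1\le k,l\le m$,
$$|\hat I_n(\Delta_{(k,l)}G)|\le2^{2d+2-k-l}\,\theta_{kl}.$$
By (5.4), the shapes with $k+l>m$ and $\max(k,l)\le m-8d$ contribute at most $C/n$ to the error.

For each $r\ge1$, the other shapes with $k+l=m+r$ have $\min(k,l)<8d+r$, so there are at most $2(8d+r)$ of them. By Lemma 2, they contribute at most $C(d+1)^2/n$ in all. Lemma 1 completes the proof. □

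By Theorem 4, for large $m$ these nets are not scramblings of digital nets.

The order $1/n$ is the smallest possible for $(0,m,s)$-nets and nonconstant smooth $f$. In any one coordinate $j$, a scrambling can move each point separately to either end of its interval of length $1/n$. This gives $2nW_n(f)\ge\int|\partial f/\partial x^j|-o(1)$.

## 6. Discussion.

Owen (1997) distinguishes several ways to measure the error of a net. One can average over scramblings with $f$ fixed, or take the worst $f$ for fixed points. Hickernell (1996) takes the worst $f$ for each scrambling and then averages. The quantity $W_n(f)$ fixes $f$ and takes the worst scrambling. For digital nets with fixed $b$, $t$ and $s$, the resulting upper bounds are as follows.

| Integrand | Scrambling | Error bound |
|---|---|---|
| worst of bounded variation | worst | $n^{-1}(\log n)^{s-1}$ |
| worst with mixed derivatives bounded in $L^2$ | root mean square | $n^{-1}(\log n)^{(s-1)/2}$ |
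| fixed and smooth | worst | $n^{-1}\log n$ |
| fixed and smooth | root mean square | $n^{-3/2}(\log n)^{(s-1)/2}$ |

The third row is Theorem 2, and it is exact for nonadditive $f$ by Theorem 4. We know of no earlier bound for smooth integrands that improves the first row for all digital nets, even without scrambling.

Some particular cases were known. The planar Hammersley net has error of order $n^{-1}\log n$ on a bilinear function, a calculation that goes back to Halton and Zaremba (1969). Theorems 2 and 4 show that, in every dimension, each digital net can be scrambled to behave this badly and none can be made worse. Well chosen nets do far better on sufficiently smooth integrands. Examples are the higher order nets of Dick (2008) and, for analytic integrands, most outcomes of matrix scrambling [Pan and Owen (2024)].

Theorem 3 could not be obtained from a better star discrepancy bound, since Levin (2017) showed that $n^{-1}(\log n)^s$ is the exact order of that discrepancy for Niederreiter–Xing sequences. Nor can Definition 4 be relaxed to square integrability of the mixed derivatives when $s\ge4$. For any sequence, Owen and Pan (2022) prove that some fixed $f$ in that larger class has error above $n^{-1}(\log n)^r$ infinitely often, for every $r<(s-1)/2$.

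Owen (1997) also reports an argument of Hickernell that main effects will commonly give unscrambled nets an error of order $1/n$. Inequality (4.6) supplies a matching upper bound for the whole of a smooth integrand, interactions included, on average over the sample sizes $b^m$ of a digital sequence.

Several of our tools are borrowed. The analysis of nets through Walsh functions and dual spaces is developed by Niederreiter and Pirsic (2001) and Chen and Skriganov (2002). Lemma 1 is a variant of the Faber–Schauder expansion, which Hinrichs, Markhasin, Oettershagen and Ullrich (2016) apply to order 2 nets. The description of planar nets by free binary choices in Section 5.2 is also known; see Ahmed and Wonka (2021). The main new step in the upper bounds is Lemma 4, combined with the fact that scrambling preserves the energy at each level of each coordinate.

Two limitations remain. First, our constants grow quickly with $s$ and the bounds carry the factor $b^t$. They identify rates, and are not useful numerical guarantees at ordinary sample sizes in high dimensions. Second, the rate for the worst net, digital or not, is settled only for $s=2$. For $s\ge3$, Theorems 1 and 4 place its logarithmic exponent between $1$ and $s/2$, and we do not know whether any nondigital net needs more than one logarithm.

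## REFERENCES

AHMED, A. G. M. and WONKA, P. (2021). Optimizing dyadic nets. *ACM Trans. Graph.* **40**(4).

CHEN, W. W. L. and SKRIGANOV, M. M. (2002). Explicit constructions in the classical mean squares problem in irregularities of point distribution. *J. Reine Angew. Math.* **545** 67–95.

DICK, J. (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM J. Numer. Anal.* **46** 1519–1553.

DICK, J. and PILLICHSHAMMER, F. (2010). *Digital Nets and Sequences.* Cambridge Univ. Press.

FAURE, H. (1982). Discrépance de suites associées à un système de numération (en dimension $s$). *Acta Arith.* **41** 337–351.

HALTON, J. H. and ZAREMBA, S. K. (1969). The extreme and $L^2$ discrepancies of some plane sets. *Monatsh. Math.* **73** 316–328.

HICKERNELL, F. J. (1996). The mean square discrepancy of randomized nets. *ACM Trans. Model. Comput. Simul.* **6** 274–296.

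HINRICHS, A., MARKHASIN, L., OETTERSHAGEN, J. and ULLRICH, T. (2016). Optimal quasi-Monte Carlo rules on order 2 digital nets for the numerical integration of multivariate periodic functions. *Numer. Math.* **134** 163–196.

LEVIN, M. B. (2017). On the lower bound of the discrepancy of $(t,s)$-sequences: II. *Online J. Anal. Comb.* **12**.

MATOUŠEK, J. (1998). On the $L_2$-discrepancy for anchored boxes. *J. Complexity* **14** 527–556.

NIEDERREITER, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods.* SIAM, Philadelphia.

NIEDERREITER, H. and PIRSIC, G. (2001). Duality for digital nets and its applications. *Acta Arith.* **97** 173–182.

OWEN, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing* 299–317. Springer, New York.

OWEN, A. B. (1997). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* **25** 1541–1562.

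OWEN, A. B. (1998). Scrambling Sobol' and Niederreiter–Xing points. *J. Complexity* **14** 466–489.

OWEN, A. B. and PAN, Z. (2022). Where are the logs? In *Advances in Modeling and Simulation.* Springer, Cham. arXiv:2110.06420.

PAN, Z. and OWEN, A. B. (2024). Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. *Math. Comp.* **93** 2265–2289.

SOBOL', I. M. (1967). On the distribution of points in a cube and the approximate evaluation of integrals. *USSR Comput. Math. Math. Phys.* **7**(4) 86–112.
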